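# Risk-Sensitive Online Learning Is Possible on Almost Every Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even-Dar, Kearns and Wortman showed that no online algorithm can match the best expert's Sharpe ratio or mean-variance (MV) on every reward sequence. We show that one sequence can cause such a failure on only a few time scales. Cut a fixed sequence of $T$ bounded reward vectors into periods of length $2^j$. Tell the algorithm $j$, and compare it in each period with that period's best of $K$ experts. For *every* continuous function of the reward distribution, a randomized algorithm has expected regret at most $\epsilon$, averaged over periods, for all but $\log\log K+B$ values of $j$. Here $B$ depends only on $\epsilon$ and the criterion.

We also determine the minimax regret averaged over $j$, for $2\log T\le K\le T$. It is $\Theta(\log\log T/\log T)$ for MV, and $\Theta(1/\log\log T)$ for the hardest criterion that is Lipschitz in earth mover's distance. For the hardest Lipschitz function of an average outcome vector in dimension $d\ge2$, it is $(\log T)^{-\min\{1/2,\,2/(d-1)\}}$, up to powers of $\log\log T$.

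## 1 Introduction

A no-regret algorithm earns the average reward of the best expert, but an investor is also judged on risk. Even-Dar, Kearns and Wortman [7] asked whether the guarantee survives when the mean $\mu$ is replaced by the Sharpe ratio $\mu/\sigma$ or by $MV=\mu-\sigma$. They showed that it fails with just two experts, because risk acts as a cost for changing course. Mannor, Tsitsiklis and Yu [10] found a similar obstruction for reward under a cost constraint. Positive results have been obtained by changing the criterion [7], relaxing the benchmark [10], or assuming stochastic rewards [15].

We keep the criterion, the best-expert benchmark and the arbitrary sequence. A fund is assessed on its daily returns within a reporting period, such as a month or a year. The counterexamples in [7] are built with the length of that period in mind. We ask how many period lengths a single sequence can spoil.

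Our main result (Theorem 4) bounds the number of spoiled dyadic lengths independently of $T$. It requires only continuity of the criterion. It therefore covers MV, conditional value-at-risk, the Sharpe ratio with a volatility floor, and criteria that are neither convex nor monotone. The exceptional lengths do not depend on the criterion.

The reason is that the *set of attainable reward distributions* is predictable on almost every time scale, however many experts there are. Before a period starts, our algorithm publishes a menu of distributions. In most periods, every expert's realized distribution turns out to be close to the menu, and the algorithm can approximately deliver whichever item the investor chose.

We also find the rates. Let $L=\log T$ be the number of time scales. For $2L\le K\le T$, the minimax regret averaged over scales is as follows.

| Criterion | Minimax regret | Proved in |
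|---|---|---|
| MV | $\Theta(\log L/L)$ | Theorem 1, Corollary 1 |
| Hardest Lipschitz function of an average vector in $\mathbb R^d$, $2\le d\le5$ | $\tilde\Theta(L^{-1/2})$ | Theorems 2 and 5 |
| The same, $d>5$ | $\tilde\Theta(L^{-2/(d-1)})$ | Theorems 2 and 5 |
| Hardest Lipschitz function of the reward distribution | $\Theta(1/\log L)$ | Theorem 2, Corollary 2 |

Here $\tilde\Theta$ hides constants depending on $d$ and a factor of at most $\log^{3/2}L$. These rates are slow, so our results concern what is possible in principle. We do not address running time.

The closest earlier work is on *selective prediction*. Drucker [5] showed that the mean of a bounded sequence can be predicted on a window of random position and scale. Feige, Koren and Tennenholtz [8] used a related lemma to compete with stateful policies. Qiao and Valiant [12] extended the prediction to the empirical distribution of one sequence and to the average loss of the best model. They later showed how to select a nearly best model for an additive loss [13], and the outer loop of our Section 5 is their algorithm.

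For a general risk criterion it is not enough to select an expert, since an expert's value on a period need not be related to its values on the parts. In Section 6 we instead predict a convex set, and then reach a point of it by Blackwell approachability [2], in the form given in [1].

## 2 Preliminaries

There are $K\ge2$ experts and $T=2^L$ days, with $L\ge4$. We write $\log$ for the base 2 logarithm. On day $t$ the algorithm $A$ chooses a probability vector $w_t$, observes all rewards $x_t^k\in[-1,1]$, and receives $x_t^A=\sum_kw_t^kx_t^k$.

Let $\mathcal D_j$ be the partition of the days into consecutive *periods* of length $2^j$. We call $j\in\{1,\dots,L\}$ the *scale*. The algorithm is told $j$ and may randomize. The sequence is fixed in advance and is the same for all $j$.

Each period $I$ gives expert $k$ an *outcome* $z_I^k$ in a compact convex set $Z$, and gives the algorithm an outcome $z_I^A$. We use two settings.

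- In the *distribution setting*, which is the default, $z_I^k$ and $z_I^A$ are the empirical distributions of the rewards on $I$. The set $Z$ consists of all distributions on $[-1,1]$, and $\|z-z'\|$ is the earth mover's distance. We write $u(z)$ for the expectation of a function $u$ under $z$.
- In the *vector setting*, $Z$ is the Euclidean unit ball of $\mathbb R^d$. Each expert has a daily vector $z_t^k\in Z$ in place of a reward, and $z_t^A=\sum_kw_t^kz_t^k$. Outcomes on $I$ are averages. The coordinates might record return, squared return and cost.

A *criterion* is a function $U:Z\to\mathbb R$. A continuous criterion has a concave nondecreasing *modulus* $\omega$, with $\omega(0^+)=0$ and $|U(z)-U(z')|\le\omega(\|z-z'\|)$. Examples are MV and $\mu/\max\{\sigma,\sigma_0\}$ for $\sigma_0>0$. Define

$$\mathrm{Reg}_I=\max_kU(z_I^k)-U(z_I^A),\qquad r_j=\operatorname*{avg}_{I\in\mathcal D_j}\mathbb E\,\mathrm{Reg}_I,\qquad \bar r=\frac1L\sum_{j=1}^Lr_j .$$

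Define $r_j^+$ and $\bar r^+$ in the same way from the positive part $(\mathrm{Reg}_I)_+$.

Our upper bounds are for $r_j^+$, so good periods cannot offset bad ones. They use algorithms that follow one randomly chosen expert each day. Our lower bounds are for $r_j$ and allow arbitrary weights. To prove one, it suffices to bound the expected regret on a random sequence. The number of experts can always be increased by duplication.

We use the following guarantee for Hedge, the exponential weights algorithm [4, Theorem 2.2]. Suppose there are $N\ge2$ options, $n$ rounds, and gains in an interval of length $G$. The average weighted gain of Hedge then falls short of the best option's by at most

$$G\sqrt{\ln N/(2n)}.\tag{1}$$

If an option is sampled from the weights in each round, the noise in the average has standard deviation at most $G/(2\sqrt n)$. The expected positive part of the shortfall is then at most

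$$2G\sqrt{\ln N/n}.\tag{2}$$

## 3 A Lower Bound for MV

In this section we show that the MV regret, summed over scales, must grow with $T$ even for two experts.

**Theorem 1.** *There is a constant $c>0$ such that, for every $K\ge2$ and every algorithm, some sequence gives MV regret*
$$\bar r\ge c\min\left\{1,\frac{\log L+\log\log K}{L}\right\}.$$

The main construction hides rare runs of gains or losses in an otherwise balanced sequence. One run decides which expert is best on many scales at once. We begin with a calculation for a single period. Let $\phi(p)=p-\sqrt{p(1-p)}$.

**Lemma 1.** *Suppose that on $I$ expert 1 always receives 0, while expert 2 receives 1 on a fraction $p$ of the days and 0 on the rest. Let $\bar w$ be the average weight on expert 2 on the days when it receives 1, with $\bar w=0$ if $p=0$. Then, for MV,*
$$\mathrm{Reg}_I\ge\max\{0,\phi(p)\}-\bar w\phi(p)\ge0.$$

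**Proof:** The experts have MV equal to $0$ and $\phi(p)$. The algorithm has mean $p\bar w$ and second moment at least $p\bar w^2$. Its MV is therefore at most $\bar w\phi(p)$. □

**Proof:** [Theorem 1] Let $m\ge2$ be the largest integer with $m2^m/4+1\le L$, and put $M=2^m$. Then $m=\Omega(\log L)$. Expert 1 always receives 0. We build the rewards of expert 2 in $M/4$ stages.

Initially all periods of scale $mM/4+1$ are *open*. In each stage, every open period is split into $M$ equal cells. Independently for each such period, we choose a uniform cell in its first half and a fair bit $\beta$. The chosen cell is filled with $\beta$, the last cell is filled with $1-\beta$, and the other cells become open. After the last stage the open cells have length 2, and we fill each with $(0,1)$.

By induction, every open period ends up with exactly half ones. At the start of any stage, open periods cover at least a fraction $(1-2/M)^{M/4}\ge1/2$ of the days.

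Fix a stage, an open period $Q$, and $q\in\{2,4,8,\dots,M/2\}$. Let $I$ be a period made of $q$ cells in the first half of $Q$. With probability $q/M$ the chosen cell lies in the second half of $I$. Condition on this event.

The first half of $I$ then contains $|I|/4$ ones. The algorithm's average weight $a$ on expert 2 on those days is independent of $\beta$. Put $\delta=1/(2q)\le1/4$ and apply Lemma 1.

- If $\beta=1$, then $p=1/2+\delta$, $\phi(p)\ge\delta$ and $1-\bar w\ge(1-a)/4$. The regret is at least $(1-a)\delta/4$.
- If $\beta=0$, then $p=1/2-\delta$, $\phi(p)\le-\delta+2\delta^2\le-\delta/2$ and $\bar w\ge a/2$. The regret is at least $a\delta/4$.

The conditional expected regret is thus at least $1/(16q)$. No period has negative regret, so the scale $j$ of $I$ satisfies
$$r_j\ge\frac12\cdot\frac12\cdot\frac qM\cdot\frac1{16q}=\frac1{64M}.$$
The stages and the values of $q$ give $(m-1)M/4$ distinct scales. Hence $\sum_jr_j\ge(m-1)/256$.

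For the dependence on $K$, let one expert always receive $1/2$ and let the others receive independent fair bits. The algorithm's expected MV is at most its expected mean, which is $1/2$. So $r_j\ge0$ for all $j$. If $2^{2^j}\le K-1$, then with probability at least $1-1/e$ some expert receives only ones in a given period, and so $r_j\ge1/4$. The harder of the two constructions gives the theorem. □

Lemma 1 also shows why the algorithm must be told the scale. The following is an analogue of the offline Sharpe ratio bound in [7].

**Proposition 1.** *There is a two-expert sequence on which every algorithm whose weights do not depend on $j$, even an offline one, has MV regret $\bar r\ge1/24$.*

**Proof:** Let $\ell=\lfloor L/2\rfloor$. Expert 1 receives 0, and expert 2 repeats $2^\ell$ ones followed by $3\cdot2^\ell$ zeros. Let $a$ be the expected average weight on expert 2 over all its ones. By Lemma 1, $r_j\ge(1-a)/4$ for $j\le\ell$, and $r_j\ge-a\phi(1/4)\ge a/6$ for $j\ge\ell+2$. Each range contains at least $L/4$ scales, and $r_{\ell+1}\ge0$. □

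## 4 Lower Bounds for Lipschitz Criteria

In this section we show that general criteria are much harder than MV. Put $\alpha_d=\min\{1/2,\,2/(d-1)\}$.

**Theorem 2.** *Let $K\ge2L$, with $L$ sufficiently large (in terms of $d$ in part (b)). In each case below there is a 1-Lipschitz criterion, depending on $L$, for which every algorithm has the stated regret on some sequence.*

*(a) In the distribution setting, $\bar r\ge c/\log L$ for an absolute constant $c>0$.*

*(b) In the vector setting with $d\ge2$, $\bar r\ge c_dL^{-\alpha_d}$ for a constant $c_d>0$.*

We give every scale its own pair of experts, one of which hits an unpredictable target on that scale. We then design criteria that reward hitting the target and penalize dividing weight among experts.

Index the experts by pairs $a=(i,\beta)$, with $2\le i\le L$ and $\beta\in\{0,1\}$. Each expert has a bit sequence $y_t^a$. For each period in $\mathcal D_i$, an independent fair coin selects one of $(i,0)$ and $(i,1)$. The selected expert has bit 1 on the first three quarters of the period and bit 0 on the last quarter. The other has bit 1 throughout.

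For a period $I$, let $y_I^a$ be the average bit and put $e_a=|y_I^a-3/4|$. Let $\pi_a$ be the algorithm's average weight on $a$ during $I$.

**Lemma 2.** *Let $I\in\mathcal D_j$ with $j\ge2$. Then some expert has $e_a=0$. If the weights depend only on past bits and independent randomness, then*
$$\mathbb E\min_a(1-\pi_a+e_a)\ge1/32.$$

**Proof:** The expert selected for $I$ has $e_a=0$. Now condition on the independent randomness and on all bits up to the midpoint of $I$. Consider $a=(i,\beta)$.

- If $i>j$, then $y_I^a\in\{0,1/2,1\}$, so $e_a\ge1/4$.
- If $i=j$, the coin is still hidden, so $e_a$ has conditional mean $1/8$.
- If $i<j$, each scale-$i$ period in $I$ has average bit $3/4$ or $1$. The coins in the second half are hidden, so $e_a$ has conditional mean at least $1/16$.

The weights in the first half of $I$ are determined, and they make up half of $\pi$. Thus $\mathbb E\sum_b\pi_be_b\ge1/32$. Finally, $\sum_b\pi_be_b\le1-\pi_a+e_a$ for every $a$. □

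**Proof:** [Theorem 2(a)] Let $m=\lceil8\ln(2L)\rceil$. Give the experts codewords $s_a\in\{0,1\}^m$ at pairwise Hamming distance at least $m/4$. These can be chosen greedily, since a ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Let $G_{ab}$ be the fraction of coordinates on which $s_a$ and $s_b$ agree.

For $\tau\in\{1,\dots,2m\}$ and $v\in[0,1]$, let $x(\tau,v)=(2\tau-2+v)/(4m)$. Each day, draw an independent uniform $\tau_t$. Expert $a$ receives $x(\tau_t,s_a(\tau_t))$ if $\tau_t\le m$, and $x(\tau_t,y_t^a)$ otherwise. Define
$$u_a(x(\tau,v))=\mathbf 1[\tau\le m]\,\bigl(1-|v-s_a(\tau)|\bigr),\qquad \psi(x(\tau,v))=\mathbf 1[\tau>m]\,v.$$
Extend these functions linearly across the gaps and as constants beyond the ends. They take values in $[0,1]$, are $4m$-Lipschitz, and are affine in $v$. The criterion
$$U(z)=\frac1{8m}\Bigl(\max_au_a(z)-\tfrac18\bigl|\psi(z)-\tfrac38\bigr|\Bigr)$$
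is 1-Lipschitz, and its range has length at most $1/m$.

Put $y_t^A=\sum_bw_t^by_t^b$. Given all bits, the past and $w_t$, the means of $u_a(x_t^A)$ and $\psi(x_t^A)$ are $\frac12\sum_bw_t^bG_{ab}$ and $\frac12y_t^A$. Azuma's inequality and a union bound over these at most $2L$ functions give, for $I\in\mathcal D_j$,
$$\mathbb E\,\bigl|16m\,U(z_I^A)-W\bigr|=O\Bigl(\sqrt{2^{-j}\log L}\Bigr),\qquad W=\max_a\sum_b\pi_bG_{ab}-\tfrac18\bigl|y_I^A-\tfrac34\bigr|.$$
The same estimate applies to the expert with $e_a=0$, since it is determined by the bits. That expert has $W=1$.

For the algorithm, let $a$ attain the maximum in $W$. We have $G_{ab}\le3/4$ for $b\ne a$, and $|y_I^A-y_I^a|\le1-\pi_a$. Therefore
$$1-W\ge\tfrac14(1-\pi_a)+\tfrac18\bigl(e_a-(1-\pi_a)\bigr)=\tfrac18(1-\pi_a+e_a).$$
By Lemma 2, $16m\,r_j\ge1/256-O(\sqrt{2^{-j}\log L})$ for $j\ge2$. This is at least $1/512$ on all but $O(\log\log L)$ scales. On those scales $r_j\ge-1/m$. Hence $\bar r=\Omega(1/m)$. □

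**Proof:** [Theorem 2(b)] We give one construction for each exponent.

*The exponent $2/(d-1)$.* Choose points $p_a\in\mathbb R^{d-1}$ of norm at most $1/4$ whose pairwise distances $D_{ab}$ are at least $\rho$. A grid allows $\rho=\Omega_d(L^{-1/(d-1)})$, and we take $\rho\le1/4$. Fix a unit vector $\theta\in\mathbb R^{d-1}$. Expert $a$ has the daily vector $(v_t^a,\zeta_t^a)\in Z$, where
$$v_t^a=p_a+\tfrac\rho4y_t^a\theta,\qquad\zeta_t^a=2\langle p_a,v_t^a\rangle-\|p_a\|^2.$$
Define
$$\ell_a(v,\zeta)=\zeta-2\langle p_a,v\rangle+\|p_a\|^2,\qquad F_a(v,\zeta)=\ell_a(v,\zeta)+\tfrac\rho5\bigl|\langle v-p_a,\theta\rangle-\tfrac{3\rho}{16}\bigr|.$$
The criterion $U=-\frac12\min_aF_a$ is 1-Lipschitz. Since $\ell_a(z_t^a)=0$, we have $F_a(z_I^a)=\rho^2e_a/20$. For $b\ne a$,
$$\ell_a(z_t^b)=D_{ab}^2+2\langle p_b-p_a,v_t^b-p_b\rangle\ge\rho D_{ab}/2,\qquad\|v_t^b-v_t^a\|\le5D_{ab}/4.$$
Put $X=\sum_b\pi_bD_{ab}\ge\rho(1-\pi_a)$. Then
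$$F_a(z_I^A)\ge\frac{\rho X}2+\frac\rho5\Bigl(\frac{\rho e_a}4-\frac{5X}4\Bigr)\ge\frac{\rho^2}{20}(1-\pi_a+e_a).$$
Lemma 2 gives $r_j\ge\rho^2/1280$ for $j\ge2$. The same estimates give $r_1\ge-\rho^2/40$. So $\bar r=\Omega(\rho^2)$.

*The exponent $1/2$.* Two experts and two coordinates suffice. As in [12], we use a martingale on the tree of periods. Let $\delta=1/(8\sqrt L)$, and give the root the label 0. A period whose label $Y$ has $|Y|<1/2$ gives its halves the labels $Y+\delta$ and $Y-\delta$, in random order. Any other period passes its label to both halves. The label $Y_I$ is then the average of the daily labels $Y_t$ on $I$.

The experts have daily vectors $(\delta,Y_t)$ and $(-\delta,Y_t)$. Let $[\cdot]$ denote truncation to $[-\delta,\delta]$, and take the 1-Lipschitz criterion
$$U(z)=\tfrac13[z_1]\sin\Bigl(\frac{\pi z_2}{2\delta}+\frac\pi4\Bigr).$$
Labels are multiples of $\delta$, so at $z_2=Y_I$ the sine equals $s_I/\sqrt2$ for a sign $s_I$. Hence
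$$\mathrm{Reg}_I=\frac\delta{3\sqrt2}\operatorname*{avg}_{t\in I}\bigl(1-s_I(w_t^1-w_t^2)\bigr),$$
and every term is nonnegative.

Let $I$ have scale $1\le j<L$ and be the first half of a period $Q$. By Chebyshev's inequality, $|Y_Q|\le1/4$ with probability at least $3/4$. Given this, the first half of $I$ has label $Y_Q$ with probability $1/2$. Given both events, $Y_I=Y_Q\pm\delta$ with equal probability, independently of everything observed up to the midpoint of $I$. The two values give opposite signs $s_I$. So the terms in the first half of $I$ have conditional mean 1, and $r_j=\Omega(\delta)$. □

## 5 An Upper Bound for MV and the Sharpe Ratio

In this section we match Theorem 1. Several standard criteria are suprema of expected utilities, and for them it is enough to learn which utility to use.

**Definition 1.** *Let $\Lambda\ge2$. A criterion $U:Z\to[-2,2]$ is a $\Lambda$-envelope if $U(z)=\sup_{u\in\mathcal U}u(z)$ for a family $\mathcal U$ of $\Lambda$-Lipschitz functions from $[-1,1]$ to $[-\Lambda,\Lambda]$.*

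**Theorem 3.** *For every $\Lambda$-envelope there is an algorithm which, on every sequence, has*
$$\bar r^+=O\left(\frac{\log(\Lambda L)+\log\log K}L\right).$$

The algorithm chooses a utility for each period by the hybrid exponential weights method of [13]. It credits each utility with the value of the best expert *for that utility*. A second copy of Hedge collects this value within the period.

**Proof:** Put $\epsilon=1/L$. By the entropy bound for Lipschitz functions [9], $\mathcal U$ contains an $\epsilon$-net $\mathcal U'$ in the supremum norm with $\ln|\mathcal U'|=O(\Lambda/\epsilon)$. Choose $\Delta=O(\log(\Lambda L))$ with $2^\Delta\ge8\ln|\mathcal U'|/\epsilon^2$. Choose the least $j_0$ with $2^{j_0}\ge16\Lambda^2\ln K/\epsilon^2$. Define
$$g_I(u)=\max\{-2,\max_ku(z_I^k)\},\qquad V_I=\max_{u\in\mathcal U'}g_I(u),\qquad v_j=\operatorname*{avg}_{I\in\mathcal D_j}V_I.$$
All of these lie in $[-2,2]$. If $Q$ is a union of equal periods $I$, convexity gives $g_Q(u)\le\operatorname{avg}_{I\subset Q}g_I(u)$.

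Let $j_0\le j\le L-\Delta$. In each $Q\in\mathcal D_{j+\Delta}$, run Hedge over $\mathcal U'$ with one round per period and gains $g_I(u)$. Sample $u_I$ from its weights at the start of $I$. By (1),
$$\operatorname*{avg}_{I\subset Q}\mathbb E\,g_I(u_I)\ge V_Q-\epsilon.$$

Within $I$, sample experts from Hedge with gains $u_I(x_t^k)$. Let $\xi_I$ be the positive part of its shortfall, so that $\mathbb E\,\xi_I\le\epsilon$ by (2). We have
$$U(z_I^A)\ge\max\{-2,u_I(z_I^A)\}\ge g_I(u_I)-\xi_I,\qquad \max_kU(z_I^k)\le V_I+\epsilon.$$
Thus $(\mathrm{Reg}_I)_+\le\epsilon+(V_I-g_I(u_I))+\xi_I$, since all three terms are nonnegative. Averaging gives
$$r_j^+\le3\epsilon+v_j-v_{j+\Delta}.$$
These bounds sum to at most $3+4\Delta$. Each of the at most $j_0+\Delta$ other scales contributes at most 4. □

For the Sharpe ratio $S$ we use the bounded form $\Psi=\mu_+^2/(\mu^2+\sigma^2)$, with $0/0=0$. It equals $S^2/(1+S^2)$ when $S\ge0$.

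**Corollary 1.** *There are algorithms with $\bar r^+=O((\log L+\log\log K+\lambda)/L)$ in each of the following cases.*

*(a) MV, with $\lambda=0$.*

*(b) Conditional value-at-risk, the mean of the lowest fraction $p$ of the rewards, with $\lambda=\log(1/p)$.*

*(c) The Sharpe criterion $\Psi$, against those experts whose standard deviation in the period is at least a known $\sigma_0\in(0,1]$, with $\lambda=\log(1/\sigma_0)$. Periods with no such expert count as zero regret.*

**Proof:** For (a), use the functions $x-(x-c)^2/(2s)-s/2$ with $|c|\le1$ and $1/L\le s\le1$. They define a $4L$-envelope that lies between $MV-1/(2L)$ and $MV$.

For (b), use $c-(c-x)_+/p$ with $|c|\le1$, following [14]. Here $\Lambda=3/p$.

For (c), use $2cx-c^2x^2$ with $0\le c\le1/\sigma_0$, so that $\Lambda=4/\sigma_0^2$. Over all $c\ge0$, the largest expectation is $\Psi$, attained at $c=\mu_+/(\mu^2+\sigma^2)$. The envelope is therefore at most $\Psi$, with equality when $\sigma\ge\sigma_0$. □

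## 6 No-Regret Results for All Continuous Criteria

In this section we prove the main result. Both theorems below use one algorithm, **steer**$(\epsilon)$, which for a given $\epsilon$ does not need to know $T$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1/2]$ and every reward sequence, there is a set of at most $\log\log K+2^{C/\epsilon}$ exceptional scales. At every other scale $j$, and for every continuous criterion $U$ with modulus $\omega$, the algorithm* **steer**$(\epsilon)$ *run for $U$ has*
$$r_j^+\le2\,\omega(11\epsilon).$$

**Theorem 5.** *In the vector setting with $d\ge2$, let $U$ be 1-Lipschitz. For a suitable $\epsilon=\Theta(L^{-\alpha_d})$, on every sequence* **steer**$(\epsilon)$ *has*
$$\bar r^+=O_d\left(L^{-\alpha_d}\log^{3/2}L+\frac{\log\log K}L\right).$$

We first define the set of outcomes attainable in a period. We then bound the regret by the drift of this set. Finally we show that these sets form a martingale across scales, which limits the total drift.

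In both settings there is a compact convex class $\mathcal F$ of affine functions $Z\to[-1,1]$ such that
$$\|z-z'\|=\max_{f\in\mathcal F}\bigl(f(z)-f(z')\bigr).$$
For distributions, take the expectations of 1-Lipschitz functions that vanish at 0. For vectors, take the linear functions of norm at most 1. Let $\mathcal F'\subset\mathcal F$ be an $\epsilon$-net in the supremum norm, of size $N\ge2$. We can take $\ln N=O(1/\epsilon)$ for distributions [9], and $N\le(3/\epsilon)^d$ for vectors.

For a nonempty compact convex $S\subset Z$, let $h_S(f)=\max_{z\in S}f(z)$ be its support function on $\mathcal F$. The minimax theorem gives $\mathrm{dist}(z,S)=\max_f(f(z)-h_S(f))$. Consequently the supremum norm $\|h_S-h_{S'}\|$ is the Hausdorff distance between $S$ and $S'$.

Let $2^{j_0}$ and $q=2^\Delta$ be the least powers of two such that
$$2^{j_0}\ge16\ln K/\epsilon^2,\qquad q\ge8\ln N/\epsilon^2.$$
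We call the periods of scale $j_0$ *blocks*.

**Definition 2.** *The attainable set $S_B$ of a block $B$ is the convex hull of $z_B^1,\dots,z_B^K$. For a longer period $I$, it is*
$$S_I=\Bigl\{\operatorname*{avg}_{B\subset I}s_B:\ s_B\in S_B\text{ for each block }B\subset I\Bigr\}.$$

Write $h_I$ for the support function of $S_I$. Every expert's outcome $z_I^k$ lies in $S_I$, and
$$h_I=\operatorname*{avg}_{B\subset I}h_B.\tag{3}$$

We can now describe **steer**$(\epsilon)$. It plays arbitrarily in the first period, and also whenever $j<j_0+\Delta$. In any other period $I$, with preceding period $I^-$, it acts as follows.

1. Take $S_{I^-}$ as the menu, and choose a target $\nu\in S_{I^-}$ that maximizes $U$.
2. Split $I$ into equal parts $J_1,\dots,J_q$. Run Hedge over $\mathcal F'$ with one round per part and gains $f(\nu)-f(z^A_{J_i})$. Let $f_i\in\mathcal F$ be the average of $\mathcal F'$ under its weights at the start of $J_i$.
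3. In each block of $J_i$, restart Hedge over the experts with gains $f_i(z_t^k)$. Each day, follow an expert sampled from its weights.

In the distribution setting, $z_t^k$ is the point mass at $x_t^k$. Step 2 finds a utility by which the algorithm is falling short of its target. Step 3 then competes with the experts under that utility.

Define the *drift* of $I$ by
$$\gamma(I)=\operatorname*{avg}_{i\le q}\|h_{I^-}-h_{J_i}\|,$$
with $\gamma(I)=2$ for the first period. Let $\gamma_j$ be its average over $\mathcal D_j$. The drift does not depend on $U$.

**Lemma 3.** *Let $j\ge j_0+\Delta$, and let $I\in\mathcal D_j$ not be the first period. Every expert's outcome $z_I^k$ is within $\gamma(I)$ of $S_{I^-}$. For any target $\nu\in S_{I^-}$, steps 2 and 3 give*
$$\mathbb E\,\|z_I^A-\nu\|\le4\epsilon+\gamma(I).$$
*Consequently $r_j^+\le2\,\omega(4\epsilon+\gamma_j)$.*

**Proof:** By (3), $\|h_{I^-}-h_I\|\le\gamma(I)$. Since $z_I^k\in S_I$, the first claim follows.

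For the second, we pass to the net and then apply (1) with $G=4$:
$$\|\nu-z_I^A\|\le2\epsilon+\max_{f\in\mathcal F'}\operatorname*{avg}_i\bigl(f(\nu)-f(z_{J_i}^A)\bigr)\le3\epsilon+\operatorname*{avg}_i\bigl(f_i(\nu)-f_i(z_{J_i}^A)\bigr).$$
The function $f_i$ is determined before $J_i$ begins. Applying (2) in each block of $J_i$ and using (3), we get
$$\mathbb E\bigl[f_i(z_{J_i}^A)\mid f_i\bigr]\ge h_{J_i}(f_i)-\epsilon.$$
Also $f_i(\nu)\le h_{I^-}(f_i)$. Together these prove the second claim.

When $\nu$ maximizes $U$ on the menu, the first claim gives $\max_kU(z_I^k)\le U(\nu)+\omega(\gamma(I))$. Hence
$$(\mathrm{Reg}_I)_+\le\omega(\gamma(I))+\omega(\|z_I^A-\nu\|).$$
In the first period the regret is at most $\omega(2)$. The last claim follows by averaging and the concavity of $\omega$. □

It remains to bound the drift. Call $j$ *interior* if $j_0+\Delta\le j\le L-\Delta$. Choose a uniform day, and let $H_j=h_I$ for the period $I\in\mathcal D_j$ that contains it. By (3), the sequence $H_L,H_{L-1},\dots,H_{j_0}$ is a martingale.

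**Lemma 4.** *Suppose that every martingale $(M_s)$ of support functions, on a finite probability space, satisfies*
$$\sum_s\mathbb E\bigl(\|M_s-M_{s-1}\|-2\epsilon\bigr)_+^2\le\Gamma.\tag{4}$$
*Then $\sum_{j\text{ interior}}(\gamma_j-5\epsilon)_+^2\le8\Delta\Gamma$.*

**Proof:** Let $j$ be interior. For all but a fraction $1/q$ of the periods $I\in\mathcal D_j$, both $I$ and $I^-$ lie in the same $Q\in\mathcal D_{j+\Delta}$. For these periods, the triangle inequality and (3) give
$$\gamma(I)\le\operatorname*{avg}_{J\subset I^-}\|h_J-h_Q\|+\operatorname*{avg}_{J\subset I}\|h_J-h_Q\|,$$
where $J$ ranges over $\mathcal D_{j-\Delta}$. The other periods contribute at most $2/q\le\epsilon$ to $\gamma_j$. So $\gamma_j\le\epsilon+2\,\mathbb E\|H_{j-\Delta}-H_{j+\Delta}\|$, and by Jensen's inequality
$$(\gamma_j-5\epsilon)_+^2\le4\,\mathbb E\bigl(\|H_{j-\Delta}-H_{j+\Delta}\|-2\epsilon\bigr)_+^2.$$
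Within each residue class of $j$ modulo $2\Delta$, these are successive increments of one martingale. Apply (4) to each class. □

**Proof:** [Theorem 4] A support function changes by at most $\epsilon$ when its argument is moved to the nearest point of $\mathcal F'$. Therefore
$$\bigl(\|M_s-M_{s-1}\|-2\epsilon\bigr)_+^2\le\sum_{f\in\mathcal F'}\bigl(M_s(f)-M_{s-1}(f)\bigr)^2.$$
Each $M_s(f)$ is a martingale in $[-1,1]$, so its expected squared increments sum to at most 1. Thus (4) holds with $\Gamma=N$.

By Lemma 4, at most $8\Delta N/\epsilon^2$ interior scales have $\gamma_j>7\epsilon$. Declare these scales exceptional, together with the at most $j_0+2\Delta$ scales that are not interior. We have $N=2^{O(1/\epsilon)}$, $\Delta=O(\log(1/\epsilon))$ and $j_0\le\log\log K+O(\log(1/\epsilon))$, which gives the stated count. On every other scale, Lemma 3 gives $r_j^+\le2\omega(11\epsilon)$. □

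**Corollary 2.** *For every 1-Lipschitz criterion in the distribution setting, there is an algorithm which, on every sequence, has*
$$\bar r^+=O\left(\frac1{\log L}+\frac{\log\log K}L\right).$$

**Proof:** We may assume that $L$ is large. Take $\epsilon=2C/\log L$. There are at most $\log\log K+\sqrt L$ exceptional scales, and each has regret at most 2. □

For vectors, the estimate $\Gamma=N$ does not give the right exponent. We improve it by combining Dudley's chaining [6] with the use of a uniformly convex potential to control a martingale, as in Pisier [11].

**Lemma 5.** *Let $\mathcal C$ be a subset of a normed space with diameter at most 2, and put $\delta_i=2^{-i}$. Suppose that, for $0\le i\le m$, the set $\mathcal C$ has a $\delta_i$-net of size at most $e^{\kappa_i}$, where $1\le\kappa_0\le\dots\le\kappa_m$. Let $\Sigma=\sum_{i=0}^m\delta_i\sqrt{\kappa_i}$. Then every $\mathcal C$-valued martingale on a finite probability space satisfies*
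$$\sum_s\mathbb E\bigl(\|M_s-M_{s-1}\|-2\delta_m\bigr)_+^2\le36\,\Sigma^2.$$

**Proof:** Let $\mathcal N_i$ be the nets, and let $\mathcal N_{-1}=\{c_0\}$ for any $c_0\in\mathcal C$. Let $E_i$ be the set of differences $a-a'$ with $a\in\mathcal N_i$, $a'\in\mathcal N_{i-1}$ and $\|a-a'\|\le3\delta_i$. Then $\ln|E_i|\le2\kappa_i$.

Put $\lambda_i=\delta_i/\sqrt{\kappa_i}$. For a tuple $p=(p_0,\dots,p_m)$ of distributions on $E_0,\dots,E_m$, define
$$b(p)=c_0+\sum_i\sum_{g\in E_i}p_i(g)\,g,\qquad R(p)=\sum_i\lambda_i\,\mathrm{KL}(p_i\,\|\,\text{uniform}).$$
We have $0\le R\le2\Sigma$. For $c\in\mathcal C$, let
$$\Phi(c)=\min\{R(p):\|b(p)-c\|\le\delta_m\}.$$
The constraint is feasible: take point masses on the differences between successive nearest net points to $c$.

Let $p$ be a minimizer for $M_s$, and let $\bar p$ be its conditional mean given the past up to step $s-1$. Since $b$ is affine, $\|b(\bar p)-M_{s-1}\|\le\delta_m$. So $\Phi(M_{s-1})\le R(\bar p)$, and Pinsker's inequality gives
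$$\mathbb E\,\Phi(M_s)-\mathbb E\,\Phi(M_{s-1})\ge\mathbb E\,[R(p)-R(\bar p)]=\sum_i\lambda_i\,\mathbb E\,\mathrm{KL}(p_i\|\bar p_i)\ge\frac12\sum_i\lambda_i\,\mathbb E\|p_i-\bar p_i\|_1^2.$$
On the other hand, $\sum_i\delta_i^2/\lambda_i=\Sigma$, so the Cauchy–Schwarz inequality gives
$$\|M_s-M_{s-1}\|-2\delta_m\le3\sum_i\delta_i\|p_i-\bar p_i\|_1\le3\Bigl(\Sigma\sum_i\lambda_i\|p_i-\bar p_i\|_1^2\Bigr)^{1/2}.$$
The $s$th term in the lemma is therefore at most $18\Sigma\,(\mathbb E\,\Phi(M_s)-\mathbb E\,\Phi(M_{s-1}))$. These bounds telescope to at most $36\Sigma^2$. □

**Proof:** [Theorem 5] Choose $\epsilon=2^{-m}$ between $L^{-\alpha_d}/4$ and $L^{-\alpha_d}/2$. Then $\Delta=O_d(\log L)$, and at most $\log\log K+O_d(\log L)$ scales are not interior.

By Bronshtein's theorem [3], for $d\ge2$ the nonempty compact convex subsets of the unit ball have a $\delta$-net in Hausdorff distance of size $\exp(O_d(\delta^{-(d-1)/2}))$. Lemma 5 therefore gives (4) with $\Gamma=36\Sigma^2$, where
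$$\Sigma=O_d\Bigl(\sum_{i=0}^m\delta_i^{(5-d)/4}\Bigr)=\begin{cases}O(1),&d\le4,\\O(\log L),&d=5,\\O_d(\epsilon^{(5-d)/4}),&d\ge6.\end{cases}$$
In every case $\Sigma/\sqrt L=O_d(L^{-\alpha_d}\log L)$.

By Lemma 4 and the Cauchy–Schwarz inequality,
$$\frac1L\sum_{j\text{ interior}}\gamma_j\le5\epsilon+\sqrt{8\Delta\Gamma/L}=O_d\bigl(L^{-\alpha_d}\log^{3/2}L\bigr).$$
Lemma 3 gives $r_j^+\le8\epsilon+2\gamma_j$ on interior scales. Every other scale has $r_j^+\le2$. Averaging over $j$ completes the proof. □
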